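\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbf{E}\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Piecewise Convex Splines at the Critical Exponent:\\
Ideal Halfwidths, Local Risk and Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riedel conjectured that a spline which penalizes the $p$th power of the $m$th
derivative acts as a kernel smoother with halfwidth proportional to
$|F^{(m)}|^{(p-2)/2m}$, where $F$ is the unknown function. This is the ideal
halfwidth when $p=2/(2m+1)$, but the penalty is then not convex. We show that
the ideal is attained if the sign of the penalty is reversed and the fit is
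confined to a cone of piecewise $m$-convex functions. The estimate solves a
strictly convex problem and needs no bandwidth selection. For equally spaced
Gaussian data, its risk is within a constant of the two-point lower bound for
every function in the cone, at every point and every sample size. We prove the
halfwidth formula at this exponent and at all $p>1$, under arbitrarily slight
oversmoothing. When the number $K$ and the locations of the change points are
unknown, a least squares rule selects at most $K$ of them with high
probability, and adds only $O((K+1)\log N/N)$ to the bound on the mean square
error.
\end{abstract}

\section{Introduction}

A smoother with one global halfwidth blurs the sharp features of a curve and
leaves noise in its flat parts. Suppose that we observe
\begin{equation}\label{model}
y_i=f_i+\epsilon_i,\qquad f_i=F(i/N),\qquad i=1,\dots,N,
\end{equation}
where the $\epsilon_i$ are independent $N(0,\sigma^2)$ and $\sigma$ is known.
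For a kernel of order $m$, the halfwidth which balances bias and variance at
$t$ is a multiple of
\[
h_{MSE}(t)=\bigl[\sigma^2/(N\,F^{(m)}(t)^2)\bigr]^{1/(2m+1)} .
\]
One would like a variational estimate which finds this halfwidth by itself at
every point, and whose $m$th derivative changes sign no more often than that
of $F$. In this article we construct such an estimate.

Let $1\le m<N$, and let $D:\RR^N\to\RR^{N-m}$ be the $m$th forward difference.
A sign pattern $\chi\in\{\pm1\}^{N-m}$ defines the cone of piecewise
$m$-convex vectors
\[
V_\chi=\{v\in\RR^N:\ \chi_j(Dv)_j\ge0\ \text{ for all } j\}.
\]
The sign changes of $\chi$ are the change points, and $K(\chi)$ is their
number.

Riedel \cite{R1} studied splines on such cones with the penalty
$\int|F^{(m)}|^p$, $p>1$. A formal expansion led him to an effective halfwidth
proportional to $|F^{(m)}|^{(p-2)/2m}$. He observed that this matches
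$h_{MSE}$ only at
\[
p_*=2/(2m+1),
\]
and set that exponent aside as ill-conditioned. Our starting point is that the
halfwidth depends on the second derivative of the penalty. A function on a
half-line with second derivative $|x|^{p-2}$ is convex for every $p$. For
$p<1$ it can be taken to be a \emph{negative} multiple of $|x|^p$. We
therefore define the \emph{critical spline}
\begin{equation}\label{crit}
T_{\gamma,\chi}\,y=\operatorname*{argmin}_{v\in V_\chi}\
\frac12\|y-v\|^2-\frac{(\gamma\sigma)^{2-p_*}}{p_*(1-p_*)}
\sum_j|(Dv)_j|^{p_*}.
\end{equation}
Here $\gamma\ge0$ is a pure number. It does not have to be adapted to $f$, $N$
or $\sigma$, and one may take $\gamma=1$. The limiting case $\gamma=0$ is least
squares on $V_\chi$. We prove three results, each for every $m$.

First, for every $\chi$ and every $f\in V_\chi$, the risk of the critical
spline at each point is within a constant of the lower bound given by the
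hardest single alternative to $f$ (Theorem \ref{local}). In particular it does
as well, up to a constant, as a kernel smoother which is told the ideal local
halfwidth. The constant depends only on $m$ and $\gamma$.

Second, if $\gamma\to\infty$ slowly, the critical spline is asymptotically a
kernel smoother with halfwidth exactly $\gamma^{2/(2m+1)}h_{MSE}(t)$. The same
theorem proves Riedel's formula for all $p>1$ (Theorem \ref{kernel}).

Third, the pattern $\chi$ need not be known. With high probability, a pattern
selected from the data has no more change points than the true one, and the
two fits differ in mean square by $O((K+1)\sigma^2\log N/N)$ (Theorem
\ref{select}). No smoothness and no separation of the change points is
assumed.

Equivalent kernels for quadratic penalties go back to Silverman \cite{Sil}; see
\cite{WDS} for a spatially varying smoothing parameter. Without shape
restrictions, choosing a local halfwidth costs a logarithmic factor \cite{LMS}.
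The two-point benchmark is due to Cai and Low \cite{CL}, who attain it for
convex functions by choosing a kernel separately at each point; see also
\cite{CLX}. Pointwise results for monotone and convex least squares are in
\cite{Zh,GJW,CW}. When $K$ is known, Mammen \cite{Mam} obtains global rates,
and Feng et al.\ \cite{Feng} give oracle inequalities and a location rate for
a single inflection point. When $K$ is unknown, Riedel \cite{R2} uses an
oversmoothed pilot estimate. Davies, Kovac and Meise \cite{DKM} minimize the
number of extremes or inflection points over a confidence region, and their
rates carry a logarithmic factor.

Sections \ref{prelim} and \ref{cone} collect preliminaries. Section \ref{rep}
represents the effect of the noise as an average of regression splines and
shows that this effect is local. Sections \ref{risk}, \ref{half} and \ref{cp}
contain the three main results in the order above.

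\section{Difference Calculus Preliminaries}\label{prelim}

Unless stated otherwise, $c$ and $C$ are positive constants which depend only
on $m$. Vectors are extended by zero to sequences on $\ZZ$. We write
$\Delta v_j=v_{j+1}-v_j$ and $\nabla v_j=v_j-v_{j-1}$. Thus
$(Dv)_j=\Delta^mv_j$ for $1\le j\le N-m$, and $D^T\xi=(-\nabla)^m\xi$. An
interval is a finite nonempty set of consecutive integers. We let
$v(J)=\sum_{j\in J}v_j$, write $\|v\|_J$ for the Euclidean norm on $J$, and put
\[
[v]_J=|J|^{-1/2}\max_{I\subset J}|v(I)|,\qquad
[v]=\sup_I|I|^{-1/2}|v(I)| ,
\]
where $I$ runs over intervals. Then $[v]_J\le\|v\|_J$ and
$\sup_J[v]_J=[v]$. If $\varphi$ is supported in $J$, summation by parts gives
\begin{equation}\label{abel}
|\ip{\varphi}{v}|\le TV(\varphi)\,|J|^{1/2}[v]_J,\qquad
TV(\varphi)=\sum_{j\in\ZZ}|\nabla\varphi_j| .
\end{equation}

For $|J|\ge2m$, we sample a fixed smooth step function to obtain a
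nondecreasing sequence $\theta^J$ with $|\nabla^k\theta^J|\le C|J|^{-k}$ for
$k\le2m+1$. It equals $0$ on the first $m$ points of $J$ and to their left, and
$1$ on the last $m$ points and to their right. For $|J|\ge6m$, let $J'$ and
$J''$ be the first and last $\lfloor|J|/3\rfloor$ points of $J$, and let
$J^\circ$ be the rest. The bump $\psi^J=\theta^{J'}-\theta^{J''}$ takes values
in $[0,1]$ and equals $1$ on $J^\circ$. By (\ref{abel}),
\begin{equation}\label{bump}
|\ip{\psi^J}{\Delta^mv}|\le C|J|^{1/2-m}[v]_J .
\end{equation}

\noindent{\bf Definition.} {\em Let $\xi$ be a sequence on $\ZZ$. An index $j$
is a break of $\xi$ if $\xi_{j-1}\xi_j\le0$. For $a\ge0$, an interval $J$ is
$a$-pinned for $\xi$ if $|J|\ge2m$ and, for each $0\le k<m$, neither
$\nabla^k\xi$ nor $-\nabla^k\xi$ exceeds $a|J|^{m-k-1/2}$ throughout $J$.}

\medskip
An interval which contains an $a$-pinned interval is itself $a$-pinned. We
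recognize pinned intervals with a lemma of van der Corput type.

\begin{lemma}\label{vdc}
Let $0\le k<m$ and suppose that $\nabla^k\xi>A\ge0$ throughout $J$.

(a) $J$ contains fewer than $3^m$ breaks. Hence an interval with $3^m$ breaks
is $0$-pinned.

(b) If $k\ge1$ and $A>0$, at most $k+C(x/A)^{1/k}$ points of $J$ have
$|\xi_j|\le x$.

(c) If $A>0$ and $|J|\ge C$, there is a subinterval of length at least $c|J|$
on which $\xi$ has one sign and $|\xi|\ge cA|J|^k$.
\end{lemma}

\begin{proof}
The case $k=0$ is immediate, so let $k\ge1$. If $\nabla v$ has a strict sign on
an interval, then $v$ is strictly monotone there. The interval then splits into
at most three pieces, each of which is a single point or carries a strict sign
of $v$. By induction, $J$ splits into at most $3^k$ pieces, each of which is a
single point or an interval on which $\xi$ is monotone with a strict sign. Only
the first point of a piece can be a break. This proves (a).

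A divided difference of order $k$ on points of $J$ is a convex combination of
those on consecutive points, so it is at least $A/k!$. If more than $kL$ points
have $|\xi_j|\le x$, where $L\ge1$ is an integer, then $k+1$ of them are at
mutual distances at least $L$. Thus $A/k!\le(k+1)xL^{-k}$, which gives (b). For
(c), take the longest piece from (a) and apply (b) with $x=cA|J|^k$. At least
half of the piece has $|\xi|>x$, and that part is an interval by monotonicity.
\end{proof}

\begin{lemma}\label{pin}
Let $r=(-\nabla)^m\xi$ and let $J$ be $a$-pinned for $\xi$. Then
\begin{equation}\label{poinc}
\max_J|\nabla^k\xi|\le C(a+[r]_J)\,|J|^{m-k-1/2},\qquad 0\le k<m .
\end{equation}
The commutator $(-\nabla)^m(\theta^J\xi)-\theta^Jr$ is supported in $J$ and
has norm at most $C(a+[r]_J)$.
\end{lemma}

\begin{proof}
The oscillation of $\nabla^{m-1}\xi$ on $J$ is at most $|J|^{1/2}[r]_J$, and
that of $\nabla^k\xi$ is at most $|J|\max_J|\nabla^{k+1}\xi|$. Downward
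induction on $k$ gives (\ref{poinc}). Up to sign, the commutator is
$\sum_{k=1}^m\binom mk\nabla^k\theta^J_j\,\nabla^{m-k}\xi_{j-k}$. A term
vanishes unless $j$ and $j-k$ both lie in $J$, and it is then at most
$C(a+[r]_J)|J|^{-1/2}$.
\end{proof}

The next lemma is proved by Widman's hole-filling device \cite{Wid}.

\begin{lemma}\label{hole}
Let $r=(-\nabla)^m\xi$ be square summable. Let $J_{-n},\dots,J_n$ be
consecutive intervals which are $a$-pinned for $\xi$, and suppose that
$\sum_{j\in J_k}(\xi_j\Delta^mr_j)_+\le a^2$ for each $k$. Then
\[
\|r\|_{J_0}^2\le Ca^2+q^n\|r\|^2 ,
\]
where $q<1$ depends only on $m$.
\end{lemma}

\begin{proof}
Let $E_k=\sum_{|l|\le k}\|r\|_{J_l}^2$. For $1\le k\le n$ put
$\psi=\theta^{J_{-k}}-\theta^{J_k}$. Then
\[
\ip{(-\nabla)^m(\psi\xi)}{r}=\ip{\psi\xi}{\Delta^mr}\le(2k+1)a^2 .
\]
By Lemma \ref{pin}, $E_{k-1}\le\ip{\psi r}{r}\le Cka^2+C(E_k-E_{k-1})$. Hence
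$E_{k-1}\le ka^2+qE_k$ with $q=C/(C+1)$, and we iterate.
\end{proof}

\section{Convex Cone Constraints}\label{cone}

Let $\Phi_j:\RR\to(-\infty,\infty]$ be proper, convex and lower semicontinuous,
and define
\begin{equation}\label{prox}
Ty=\operatorname*{argmin}_v\ \tfrac12\|y-v\|^2+\sum_{j=1}^{N-m}\Phi_j((Dv)_j).
\end{equation}
The minimizer exists and is unique by strong convexity. Since $D$ is onto, the
chain rule for subdifferentials applies. Thus $v=Ty$ if and only if there is a
multiplier $\xi\in\RR^{N-m}$ with
\begin{equation}\label{kkt}
y-v=D^T\xi,\qquad \xi_j\in\partial\Phi_j((Dv)_j).
\end{equation}

For $p>0$, $p\ne1$ and $\lambda>0$, the \emph{$p$-spline} is (\ref{prox}) with
\begin{equation}\label{power}
\Phi_j(x)=\frac{\lambda|x|^p}{p(p-1)}\quad\text{if }\chi_jx\ge0,\qquad
\Phi_j(x)=\infty\quad\text{otherwise}.
\end{equation}
These functions are convex because $\Phi_j''(x)=\lambda|x|^{p-2}$ for
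$\chi_jx>0$. When $p>1$ we also allow $\chi_j=0$, which removes the constraint.
We then have the difference form of the splines of \cite{R1}, with quadratic
loss. The critical spline is the case $p=p_*$,
$\lambda=(\gamma\sigma)^{2-p_*}$.

When $p<1$, the set $\partial\Phi_j(0)$ is empty, so (\ref{kkt}) becomes
\begin{equation}\label{kktp}
\chi_j(Dv)_j>0,\qquad \xi_j=-\frac{\chi_j\lambda}{1-p}\,|(Dv)_j|^{p-1}.
\end{equation}
Hence for $\gamma>0$ the critical spline has no polynomial stretches of degree
less than $m$, and its change points are exactly those of $\chi$. For least
squares the conditions are instead
\begin{equation}\label{kkt0}
\chi_j(Dv)_j\ge0,\qquad\chi_j\xi_j\le0,\qquad\xi_j(Dv)_j=0 .
\end{equation}

\section{Robust splines: Representation and Localization}\label{rep}

In this section $T$ is any map of the form (\ref{prox}). For
$S\subset\{1,\dots,N-m\}$, let $P_S$ be the orthogonal projection onto
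$\mathcal S_S=\{v:(Dv)_j=0\text{ for }j\notin S\}$, the space of discrete
splines with knots in $S$. The determinant argument in the next proof is
classical for weighted least squares; see \cite{BT}.

\begin{thm}\label{average}
For all $y,y'$ there are weights $\pi_S\ge0$ with $\sum_S\pi_S=1$ such that
$Ty-Ty'=\sum_S\pi_SP_S(y-y')$.
\end{thm}

\begin{proof}
Let $u=Ty-Ty'$ and $z=y-y'$, and let $\zeta$ be the difference of the
multipliers. Then $u=z-D^T\zeta$, and $\zeta_j(Du)_j\ge0$ because
$\partial\Phi_j$ is monotone. Choose $x_j\in[0,1]$ with
$x_j\zeta_j=(1-x_j)(Du)_j$ and let $X=\operatorname{diag}(x)$. Then
\[
M(x)\zeta=(I-X)Dz,\qquad M(x)=X+(I-X)DD^T .
\]
The $j$th equation depends only on $x_j$, and is affine in it. At a vertex
$x=\one_S$ of the cube, $\det M$ is a principal minor of the positive definite
matrix $DD^T$. The system then has a unique solution $\zeta^S$. By Cramer's
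rule and the linearity of determinants in each row,
$\zeta=\sum_S\pi_S\zeta^S$, where $\pi$ is the probability vector proportional
to $\det M(\one_S)\prod_{j\in S}x_j\prod_{j\notin S}(1-x_j)$. Finally
$z-D^T\zeta^S\in\mathcal S_S$, and $D^T\zeta^S\perp\mathcal S_S$ because
$\zeta^S$ vanishes on $S$. Thus $z-D^T\zeta^S=P_Sz$.
\end{proof}

We next show that $P_S$ is local, uniformly in $S$. Let $H(I,J)$ be the length
of the smallest interval containing $I$ and $J$, and put
\[
\rho(I,J)=\log\frac{H(I,J)^2}{|I|\,|J|}.
\]
This is a metric, since
$H(I,I')\le H(I,J)+H(J,I')-|J|\le H(I,J)H(J,I')/|J|$. When $I\subset J$ it
equals $\log(|J|/|I|)$. For all $I$ and $J$,
\begin{equation}\label{overlap}
|I\cap J|\le2\,(|I|\,|J|)^{1/2}e^{-\rho(I,J)/2}.
\end{equation}

We use two standard facts about the B-splines $M_k$ of order $m$ on knots
$s_1<s_2<\cdots$, normalized as a partition of unity. The first is de Boor's
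stability theorem \cite{dB}: $\int(\sum x_kM_k)^2$ lies between $c$ and $C$
times $\sum x_k^2(s_{k+m}-s_k)$. The second is that inserting an interior knot
keeps the two end coefficients and replaces the others by convex combinations
of $x_{k-1}$ and $x_k$ \cite{Boe}.

\begin{lemma}\label{basis}
The space $\mathcal S_S$ has a basis $\beta_k\ge0$ with $\sum_k\beta_k=1$ on
$[1,N]$ and with the following properties. Each $\beta_k$ is supported in an
interval $I_k$, both ends of $I_k$ increase with $k$, and
$I_k\cap I_l=\emptyset$ for $|k-l|\ge m$. Any sum of consecutive $\beta_k$ has
$TV\le4$. The Gram matrix $\Gamma$ of the vectors $e_k=|I_k|^{-1/2}\beta_k$
has its spectrum in $[c,C]$, and
\begin{equation}\label{decay}
|(\Gamma^{-1})_{kl}|\le Ce^{-\alpha|k-l|-\alpha\rho(I_k,I_l)},
\end{equation}
where $\alpha\in(0,1/4]$ depends only on $m$.
\end{lemma}

\begin{proof}
Let $B_j$ be the B-spline with knots $j,\dots,j+m$. The $m$th derivative of
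$\sum_{j=1}^Nv_jB_j$ has mass $\nabla^mv_j$ at $j$. So $v\mapsto\sum v_jB_j$
identifies $\mathcal S_S$ with the span of the B-splines $M_k$ on the knots
\[
\{s_k\}=\{1,\dots,m\}\cup(S+m)\cup\{N+1,\dots,N+m\}.
\]
Let $\beta_k$ correspond to $M_k$. It is supported in $I_k=[s_k,s_{k+m}-1]$.
Knot insertion preserves nonnegative, constant and monotone coefficient
sequences. Hence $\beta_k\ge0$, $\sum_k\beta_k=1$, and $\sum_{l\ge k}\beta_l$
is monotone on $[1,N]$. This gives the bound on $TV$. Stability, applied to
both $(M_k)$ and $(B_j)$, bounds the spectrum of $\Gamma$.

For (\ref{decay}) we use the conjugation argument of Combes and Thomas
\cite{CT}; compare \cite{Dem}. Let $d(k,l)=|k-l|+\rho(I_k,I_l)$. The matrix
$\Gamma$ is banded, and $0\le\Gamma_{kl}\le Ce^{-d(k,l)/2}$ by
(\ref{overlap}). Fix $l_0$ and let
$E=\operatorname{diag}(e^{\alpha d(k,l_0)})$. The entries of the band matrix
$E\Gamma E^{-1}-\Gamma$ are bounded by
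$\Gamma_{kl}(e^{\alpha d(k,l)}-1)\le C\alpha$. For small $\alpha$ it follows
that $\|E\Gamma^{-1}E^{-1}\|\le C$. The $(k,l_0)$ entry gives (\ref{decay}).
\end{proof}

With this $\alpha$, we define a multiresolution norm centered on $J$:
\[
Z_J(z)=\sup_I\,e^{-\alpha\rho(I,J)}\,|I|^{-1/2}|z(I)| .
\]
The triangle inequality gives $Z_I\le e^{\alpha\rho(I,J)}Z_J$. In particular
$|I|^{1/2}Z_I\le|J|^{1/2}Z_J$ for $I\subset J$, and so
$[z]_J\le Z_J(z)\le[z]$. By (\ref{abel}),
\begin{equation}\label{atom}
|\ip{e_k}{z}|\le4Z_{I_k}(z).
\end{equation}

The next theorem is a local form of Marshall's lemma; see \cite{DRW} for the
global form for convex densities. Related uniform bounds in the supremum norm
are in \cite{Sha,LS}.

\begin{thm}\label{marshall}
For all $y,y'$ and all intervals $J$,
\[
Z_J(Ty-Ty')\le C\,Z_J(y-y').
\]
In particular $[Ty-Ty']\le C[y-y']$. Moreover
$\EE Z_J(\epsilon)^2\le C\sigma^2$.
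\end{thm}

\begin{proof}
By Theorem \ref{average} and the properties of $Z$, the first claim follows if
$|(P_Sz)(J)|\le C|J|^{1/2}Z_J(z)$ for every $S$ and every $J\subset[1,N]$.
Write $P_Sz=\sum x_ke_k$. By (\ref{decay}) and (\ref{atom}),
\[
|x_k|\le C\sum_le^{-\alpha|k-l|-\alpha\rho(I_k,I_l)}Z_{I_l}(z)
\le CZ_{I_k}(z).
\]
Let $\varphi$ be the sum of those $\beta_k$ with $I_k\subset J$. Since
$\varphi\in\mathcal S_S$, we have
$|\ip{\varphi}{P_Sz}|=|\ip{\varphi}{z}|\le4|J|^{1/2}Z_J(z)$. The remainder
$\one_J-\varphi$ lies between $0$ and $\one_J$. It is supported in those $I_k$
which contain an end of $J$, so it meets at most $4m^2$ of the $e_k$. For each
of these, (\ref{overlap}) gives
\[
|x_k\ip{e_k}{\one_J-\varphi}|\le CZ_{I_k}(z)\,|J|^{1/2}e^{-\rho(I_k,J)/2}
\le C|J|^{1/2}Z_J(z).
\]

For the last claim, consider the intervals $Q=[l2^k,(l+2)2^k-1]$ with $k\ge0$
and $l\in\ZZ$. Every $I$ lies in some $Q$ with $|Q|\le4|I|$, so
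$Z_J(\epsilon)\le C\sup_Qe^{-\alpha\rho(Q,J)}[\epsilon]_Q$. At most
$C(x+1)e^x$ of the $Q$ have $\rho(Q,J)\le x$. By Doob's inequality,
$\EE[\epsilon]_Q^{2/\alpha}\le C\sigma^{2/\alpha}$. Therefore
$\EE Z_J(\epsilon)^{2/\alpha}\le C\sigma^{2/\alpha}\sum_Qe^{-2\rho(Q,J)}
\le C\sigma^{2/\alpha}$.
\end{proof}

\section{Local risk of the critical spline}\label{risk}

The last term in (\ref{crit}) pushes the fit into the interior of the cone. At
the exponent $p_*$, the displacement has at most the size of the noise at all
scales at once. This holds for arbitrary data.

\begin{thm}\label{barrier}
For all $y$, $\chi$ and $\gamma\ge0$,
\[
[T_{\gamma,\chi}y-T_{0,\chi}y]\le C\gamma\sigma .
\]
\end{thm}

\begin{proof}
Rescaling $y$, we may assume $\gamma\sigma=1$. Let $v=T_{\gamma,\chi}y$ and
$v^0=T_{0,\chi}y$ have multipliers $\xi$ and $\xi^0$. Put $\zeta=\xi^0-\xi$,
$r=v-v^0=D^T\zeta$ and $B=[r]<\infty$. Define
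\[
\mu_j=\min\{1,|\zeta_j|^{-2/(2m-1)}\},\qquad j\in\ZZ,
\]
with $\mu_j=1$ when $\zeta_j=0$. We claim that
\begin{equation}\label{ineq}
\zeta_j\Delta^mr_j\le C(1+B)\mu_j .
\end{equation}
If $|\zeta_j|\le1$, this follows from $|\Delta^mr_j|\le2^mB$. Otherwise
$1\le j\le N-m$, and by symmetry we may take $\chi_j=1$. If $\zeta_j<0$, then
$\xi^0_j<\xi_j<0$, so $(Dv^0)_j=0$ by (\ref{kkt0}) and the left side of
(\ref{ineq}) is negative. If $\zeta_j>0$, then $\zeta_j\le-\xi_j$, and
(\ref{kktp}) gives $(Dr)_j\le(Dv)_j\le C\zeta_j^{-1/(1-p_*)}$. Since
$1/(1-p_*)=1+2/(2m-1)$, the claim follows.

Next we show that there is $M=M(m)\ge2m$ such that every interval with
$\mu(J)\ge M$ is $1$-pinned for $\zeta$. Let $\ell=|J|$ and suppose that
$\pm\nabla^k\zeta>\ell^{m-k-1/2}$ on $J$ for some $k<m$. If $k=0$, then
$\mu_j\le1/\ell$ and $\mu(J)\le1$. If $k\ge1$, put $\nu=(m-\frac12)/k>1$. By
Lemma \ref{vdc}(b), at most $k+C\ell(x\ell)^{-\nu}$ points of $J$ have
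$\mu_j>x$. Integrating over $0<x<1$ gives
\[
\mu(J)\le1+k+C\int_{1/\ell}^\infty\ell\,(x\ell)^{-\nu}dx\le C .
\]
Any larger $M\ge 2m$ will do, because $|J|\ge\mu(J)$.

Partition $\ZZ$ into consecutive blocks $J_k$ with $M\le\mu(J_k)\le M+1$. By
(\ref{ineq}), Lemma \ref{hole} applies about every block with $a^2=C(1+B)$.
Letting $n\to\infty$ gives $\|r\|_{J_k}\le Ca$ for all $k$. By (\ref{poinc}),
$|\nabla^{m-1}\zeta|\le Ca|J_k|^{1/2}$ on $J_k$.

Any interval $I$ consists of at most two partial blocks and possibly a run
$[j,l]$ of complete blocks. By the Cauchy--Schwarz inequality, the partial
blocks contribute at most $Ca|I|^{1/2}$ to $|r(I)|$. The run contributes
$r_j\pm(\nabla^{m-1}\zeta_l-\nabla^{m-1}\zeta_j)$, which obeys the same bound.
Thus $B\le C(1+B)^{1/2}$, and so $B\le C$.
\end{proof}

For $f\in V_\chi$ and $b\in\RR^N$, the local modulus of continuity \cite{CL} is
\[
\omega(b)=\max\{|\ip{b}{g-f}|:\ g\in V_\chi,\ \|g-f\|\le\sigma\}.
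\]
Let $g$ attain the maximum. The laws of the data under $f$ and $g$ are within
total variation distance $1/2$. By Le Cam's two-point argument, every estimate
of the functional $\ip{b}{\cdot}$ has mean square error at least
$\omega(b)^2/16$ at $f$ or at $g$.

\begin{thm}\label{local}
Let $f\in V_\chi$ and $\hat f=T_{\gamma,\chi}y$. If $b$ has at most $m$ nonzero
entries, then
\[
\EE\ip{b}{\hat f-f}^2\le C(1+\gamma)^2\,\omega(b)^2 .
\]
\end{thm}

This covers the value of $f$ and its differences of order less than $m$ at
every point, including the change points and the ends of the interval.

\begin{proof}
Let $u=\hat f-f$. Since $T_{0,\chi}f=f$, Theorems \ref{marshall} and
\ref{barrier} give
\begin{equation}\label{zu}
\EE Z_J(u)^2\le C(1+\gamma)^2\sigma^2\qquad\text{for every }J.
\end{equation}
Fix $S$ and write $P_Sb=\sum x_ke_k$. Then $x=\Gamma^{-1}w$, where
$w_k=\ip{e_k}{b}$ has at most $m^2$ nonzero entries. By Lemma \ref{basis},
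\[
\sum|x_k|\le C\sum|w_k|\le C\|w\|\le C\|P_Sb\| .
\]
By (\ref{atom}), (\ref{zu}) and Minkowski's inequality,
\begin{equation}\label{psb}
\bigl(\EE\ip{P_Sb}{u}^2\bigr)^{1/2}\le C(1+\gamma)\sigma\|P_Sb\| .
\end{equation}

We may assume $b\ne0$. Then $\omega=\omega(b)>0$, because $V_\chi$ has interior
points. Put $\tau=\sigma^2/\omega$ and $g=T_{0,\chi}(f+\tau b)-f$. The
projection inequality reads
\begin{equation}\label{vi}
\ip{\tau b-g}{v-f-g}\le0,\qquad v\in V_\chi .
\end{equation}
Taking $v=f$ gives $\|g\|^2\le\tau\ip bg$. If $\|g\|>\sigma$, then
$f+\sigma g/\|g\|\in V_\chi$, so $\tau\ip bg\le\sigma\|g\|$, which is a
contradiction. Hence $\|g\|\le\sigma$ and $\ip bg\le\omega$. Taking $v=\hat f$
in (\ref{vi}) now gives
\[
\ip bu\le\omega+\ip{g/\tau}{u}.
\]
By Theorem \ref{average}, $g/\tau=\sum_S\pi_SP_Sb$ with weights which are not
random, and
\[
\sum_S\pi_S\|P_Sb\|^2=\ip{b}{g}/\tau\le\omega^2/\sigma^2 .
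\]
With (\ref{psb}) and the Cauchy--Schwarz inequality, this yields
$\EE\ip{g/\tau}{u}^2\le C(1+\gamma)^2\omega^2$. We have bounded the positive
part of $\ip bu$. Replacing $b$ by $-b$ bounds the negative part.
\end{proof}

We now express the result in terms of halfwidths, measured in units of the
sample spacing. Let $h_i$ be the largest integer $h\ge1$ such that
$W=[i-h,i+h]$ lies in $[1,N-m]$, $\chi$ is constant on $W$, and
\[
h^{m-1}\sum_{j\in W}|(Df)_j|\le\sigma h^{-1/2}.
\]
Put $h_i=1$ if there is no such $h$. The two sides are the usual bounds for the
bias and the standard deviation of a kernel smoother, so $h_i$ is the ideal
halfwidth. If $F\in C^m$ and $F^{(m)}(t)\ne0$, then $h_{\lfloor Nt\rfloor}$ has
the order $Nh_{MSE}(t)$.

\begin{cor}\label{ideal}
In the setting of Theorem \ref{local},
$\EE(\hat f_i-f_i)^2\le C(1+\gamma)^2\sigma^2/h_i$ for every $i$.
\end{cor}

\begin{proof}
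Let $h=h_i$ and $v=g-f$, where $g\in V_\chi$ and $\|v\|\le\sigma$. We must show
that $|v_i|\le C\sigma h^{-1/2}$, and we may assume $h\ge3m$. Since $Dg$ has
one sign on $W$, (\ref{bump}) gives
\[
\sum_{W^\circ}|Dg|\le|\ip{\psi^W}{Df+Dv}|\le C\sigma h^{1/2-m}.
\]
The same bound then holds for $\sum_{W^\circ}|Dv|$. By Taylor's formula, $v$
is within $C\sigma h^{-1/2}$ of a polynomial of degree less than $m$ on
$W^\circ$. This polynomial has Euclidean norm at most $C\sigma$ on $W^\circ$,
so it is bounded there by $C\sigma h^{-1/2}$.
\end{proof}

\section{Equivalent kernel and adaptive halfwidth}\label{half}

Fix $F\in C^m[0,1]$, a point $t\in(0,1)$ with $F^{(m)}(t)\ne0$, the noise level
$\sigma$, and a small $\eta>0$. In this section constants may also depend on
these and on $p$. Let $T$ be the $p$-spline (\ref{power}), where $\lambda$ and
$\chi$ depend on $N$. Put $i=\lfloor Nt\rfloor$ and
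\begin{equation}\label{heff}
x_0=N^{-m}F^{(m)}(t),\qquad h=\bigl(\lambda|x_0|^{p-2}\bigr)^{1/2m},\qquad
s=|x_0|\,h^{m+1/2}.
\end{equation}
Thus $h$ is the halfwidth predicted in \cite{R1}, in units of the sample
spacing, and $h/N=(s/\sigma)^{2/(2m+1)}h_{MSE}(t)$. For the critical spline,
$s=\gamma\sigma$ for every $F$ and $t$. The discrete form of Silverman's kernel
is
\[
G_h(j)=\frac1{2\pi}\int_{-\pi}^{\pi}
\frac{\cos(j\vartheta)\,d\vartheta}{1+(2h\sin(\vartheta/2))^{2m}} .
\]
We need only a crude assumption on the constraints:
\begin{equation}\label{H}
\chi_jx_0\ge0\ \text{ for }|j-i|\le\eta N,\qquad\text{and}\qquad
[Tf-f]\le sN/h .
\end{equation}

\begin{thm}\label{kernel}
Suppose that $s/\sigma\to\infty$, that $h\le N^{1-\eta}$, and that (\ref{H})
holds. Then
\begin{equation}\label{ek}
(Ty)_i=(Tf)_i+\sum_jG_h(i-j)\epsilon_j+o_P(\sigma h^{-1/2}),
\end{equation}
and $|(Tf)_i-f_i|\le\delta_Nsh^{-1/2}$ with $\delta_N\to0$. If $F^{(m)}$ is
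H\"older continuous at $t$, then $\delta_N=O(N^{-c})$. These bounds hold
simultaneously for all $\chi$ which satisfy (\ref{H}).

If $f\in V_\chi$ and either $p>1$ or $p=p_*$, then (\ref{H}) holds for small
$\eta$ and large $N$.
\end{thm}

\begin{proof}
We may assume $x_0>0$. We begin with the last statement. Its sign condition
holds because $Df>0$ near $i$. For $p>1$, comparison with $v=f$ in
(\ref{prox}) gives $\|Tf-f\|^2\le C\lambda Nx_0^p=Cs^2N/h$. For $p=p_*$,
Theorem \ref{barrier} gives $[Tf-f]\le Cs$. Both bounds suffice, since
$N/h\to\infty$.

Now assume (\ref{H}), and note that $h\to\infty$. For $|j-i|\le\eta N$, the
monotone graph $\partial\Phi_j$ coincides over $x>0$ with
$\phi(x)=\lambda x^{p-1}/(p-1)$. We have
\begin{equation}\label{slope}
\phi'(x)=h^{2m}(x/x_0)^{p-2},\qquad x_0h^{2m}=sh^{m-1/2}.
\end{equation}

\emph{Step 1: the fit without noise.} Let $\delta_0=(h/N)^{1/6}$ and
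$W=\{j:|j-i|\le\delta_0N\}$. Let $\delta$ be the larger of $\delta_0$ and
$\max_W|(Df)_j/x_0-1|$. Then $\delta\to0$, and $\delta=O(N^{-c})$ in the
H\"older case. Let $\bar\xi$ be the multiplier of $Tf$, and put
$\zeta=\phi(x_0)-\bar\xi$ and $r=Tf-f=(-\nabla)^m\zeta$. Call $j\in W$
\emph{low} if $|\zeta_j|\le3\delta sh^{m-1/2}$. For large $N$, (\ref{slope})
and monotonicity show that
\begin{equation}\label{low}
\begin{array}{ll}
|(Dr)_j|\le5\delta x_0&\text{if $j$ is low},\\[2pt]
|(Dr)_j|\ge\delta x_0\ \text{ and }\ \zeta_j(Dr)_j<0&\text{if $j\in W$ is not low}.
\end{array}
\end{equation}

Cut $W$ into blocks from left to right, closing a block as soon as it contains
$3^m$ breaks of $\zeta$ or $\lceil h\rceil$ low points. One incomplete piece
may remain. Let $a=C_0\delta s$ with $C_0$ large. By Lemma \ref{vdc}(a) and
(b), each block is $a$-pinned. By (\ref{low}), the sum of
$(\zeta_j(Dr)_j)_+$ over a block is at most $30\delta^2s^2\le a^2$.

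Suppose that a block, or the incomplete piece, has length $\ell\ge C_1h$ with
$C_1$ large. It contains an interval $J$ of length at least $c\ell$ on which
$\zeta$ has a strict sign. By (\ref{low}),
$|\ip{\psi^J}{Dr}|\ge\delta x_0(|J|/3-6\lceil h\rceil)\ge c\delta x_0\ell$.
Then (\ref{bump}) gives
\begin{equation}\label{length}
(\ell/h)^{m+1/2}\le C[r]_J/(\delta s).
\end{equation}
By (\ref{H}) the right side is at most $C(N/h)^{7/6}$. So all pieces have
length at most $Ch(N/h)^{7/9}$, while $W$ has radius $h(N/h)^{5/6}$. A block
which meets the middle half of $W$ therefore has $n\ge c(N/h)^{1/18}$ blocks on
each side. This $n$ grows as a power of $N$, and $\|r\|^2\le N[r]^2\le N^3s^2$.
Lemma \ref{hole} shows that $r$ has norm at most $C\delta s$ on such a block.

Using this bound in (\ref{length}), we find that these blocks have length at
most $Ch$. By (\ref{poinc}) and (\ref{slope}), on the middle half of $W$,
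\begin{equation}\label{step1}
|\zeta_j|\le C\delta x_0h^{2m},\qquad (DTf)_j=x_0(1+O(\delta)).
\end{equation}
In particular $|\nabla^{2m}\zeta|\le C\delta x_0$ within distance $h$ of $i$.
Subtract a Taylor polynomial of degree less than $2m$ from $\zeta$ there, and
apply Markov's inequality to the polynomial. This gives
$|r_i|=|\nabla^m\zeta_i|\le C\delta x_0h^m=C\delta sh^{-1/2}$.

\emph{Step 2: linearization.} Let $u=Ty-Tf$, and now let $\zeta$ be the
difference of the two multipliers, so that $u+D^T\zeta=\epsilon$. For fixed
$R\ge1$ let $J_R=\{j:|j-i|\le Rh\}$, and put
$Z=Z_{J_1}(\epsilon)=O_P(\sigma)$. By Theorem \ref{marshall},
\begin{equation}\label{ur}
[u]_{J_R}+[\epsilon]_{J_R}\le CRZ .
\end{equation}
Suppose that $J_1$ is not $a$-pinned for $\zeta$, where $0<a\le s$. By Lemma
\ref{vdc}(c), $\zeta$ has one sign and $|\zeta|\ge cah^{m-1/2}$ on an interval
$I\subset J_1$ with $|I|\ge ch$. By (\ref{slope}), (\ref{step1}) and
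monotonicity, $Du$ has the same sign on $I$, and $|Du|\ge cah^{-m-1/2}$ there.
Then (\ref{bump}) and Theorem \ref{marshall} give $a\le C[u]_I\le C_2Z$.

Since $Z/s\to0$ in probability, $J_1$ and hence $J_R$ are $2C_2Z$-pinned with
probability tending to one. By (\ref{poinc}) and (\ref{ur}),
$\max_{J_R}|\zeta|=O_P(\sigma h^{m-1/2})=o_P(x_0h^{2m})$. Therefore
$(DTy)_j=x_0(1+o_P(1))$ uniformly on $J_R$. The mean value theorem now gives
\begin{equation}\label{lin}
z:=\zeta-h^{2m}Du=o_P(\sigma h^{m-1/2})\quad\text{uniformly on }J_R .
\end{equation}

\emph{Step 3: the kernel.} The sequence $G_h$ is the Green's function of
$L=1+h^{2m}(-\nabla\Delta)^m$. By the residue theorem,
$G_h(j)=h^{-1}\sum_{l=1}^mc_le^{-w_l|j|/h}$. Here the $c_l$ are bounded, and
the $w_l$ converge to the roots of $1+(-1)^mw^{2m}$ with positive real part.
Put $g=\psi^{J_R}G_h(\cdot-i)$. Then $Lg=\one_{\{i\}}+\varphi$, where
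$\varphi$ is supported in $J_R$ at distance at least $cRh$ from $i$, and
$TV(\varphi)\le Ce^{-cR}/h$. Summation by parts yields
\[
u_i=\ip{g}{\epsilon}-\ip{\Delta^mg}{z}-\ip{\varphi}{u}.
\]
The first term differs from $\sum_jG_h(i-j)\epsilon_j$ by a centered normal
variable with standard deviation at most $Ce^{-cR}\sigma h^{-1/2}$. For the
second term, $\Delta^mg$ is supported in $J_R$ and
$h^{2m}\|\Delta^mg\|^2\le\ip{Lg}{g}\le C/h$. By (\ref{lin}) this term is
$o_P(\sigma h^{-1/2})$. By (\ref{abel}) and (\ref{ur}), the third term is at
most $CR^{3/2}e^{-cR}Zh^{-1/2}$. Letting $N\to\infty$ and then $R\to\infty$
proves (\ref{ek}). None of the bounds depends on $\chi$.
\end{proof}

The sum in (\ref{ek}) is normal, with variance asymptotic to
$\sigma^2(2\pi h)^{-1}\int_\RR(1+w^{2m})^{-2}dw$.

\section{Selection of the change points}\label{cp}

We now suppose only that $f\in V_{\chi^0}$ for an unknown pattern $\chi^0$, and
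write $K=K(\chi^0)$ and $\Lambda=\sigma^2\log N$. Define
\[
RSS(\chi)=\|y-T_{0,\chi}y\|^2,\qquad Q_k=\min\{RSS(\chi):K(\chi)\le k\}.
\]
In the manner of Lepski's rule \cite{LMS}, let $\hat K$ be the smallest
$k\ge0$ such that
\begin{equation}\label{rule}
Q_k-Q_l\le\kappa\,l\,\Lambda\qquad\text{for all }l>k .
\end{equation}
Since $Q_{N-1}=0$, we have $\hat K<N$. Let $\hat\chi$ attain $Q_{\hat K}$, with
ties broken in a fixed order. The final estimate is
$\tilde f=T_{\gamma,\hat\chi}y$.

A logarithmic charge for each change point was proposed on heuristic grounds
in \cite{R2}. The difficulty is that the number of knots in each competing fit
can be a power of $N$. We show that the difference of two fits nevertheless
behaves like a few monotone pieces. Let $\|r\|_*$ be the supremum of
$|\ip rv|$ over unit vectors $v\in\RR^N$ which are nonnegative and monotone on
some interval and vanish outside it. Note that $[r]\le\|r\|_*$.

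\begin{lemma}\label{few}
Let $\xi\in\RR^{N-m}$ and $d\in\RR^N$. Let $A\subset[1,N-m]$ be a union of at
most $n$ disjoint intervals, on each of which $Dd\ge0$ or $Dd\le0$. Suppose
that $\xi_j(Dd)_j\le0$ for $j\notin A$. If $D^T\xi=r'+r''$ with
$r',r''\in\RR^N$, then
\[
\ip{D^T\xi}{d}\le C\bigl(\sqrt n\,\|r'\|_*+\|r''\|\bigr)\|d\| .
\]
\end{lemma}

\begin{proof}
Partition $\ZZ$ into blocks which contain exactly $3^m$ breaks of $\xi$ each.
They are $0$-pinned. Mark the blocks which meet $A$, and also any single block
lying between two of these. The marked blocks form at most $n$ runs. For each
run, let $J_-$ and $J_+$ be the neighboring blocks on its left and right. Let
$\psi$ be the sum of $\theta^{J_-}-\theta^{J_+}$ over the runs. Then
$0\le\psi\le1$ and $\psi=1$ on $A$. By the sign hypothesis and Lemma
\ref{pin},
\[
\ip{\xi}{Dd}\le\ip{\psi\xi}{Dd}\le\ip{r'+r''}{\psi d}
+C\sum_J\bigl(\|r'\|_*+\|r''\|_J\bigr)\|d\|_J ,
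\]
where $J$ runs over the at most $2n$ distinct neighboring blocks. The
Cauchy--Schwarz inequality handles every term except $\ip{r'}{\psi d}$.

Outside $A$, the support of $\psi$ is covered by at most $5n$ blocks. Remove
$A$ from these blocks and cut them before each break. This leaves at most $Cn$
intervals. Each is a single point, or else $\xi$ has a strict sign on it, and
then $Dd$ has one sign on it. An interval on which $Dd$ has one sign splits
into at most $2^m$ intervals on which $d$ is monotone and of one sign. The same
splitting applies to the intervals of $A$.

Thus the support of $\psi$ is covered by at most $Cn$ disjoint intervals $I$,
on each of which $d$ is monotone and of one sign and $\psi$ is monotone.
Writing $\psi=\int_0^1\one_{\{\psi>x\}}dx$ gives
$|\ip{r'}{\psi d\one_I}|\le\|r'\|_*\|d\|_I$. We sum over $I$ and use the
Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{star}
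For $r\in\RR^N$ we have $\|r\|_*\le C(\log N)^{1/2}[r]$. With probability at
least $1-N^{-2}$, the residual $r^0=y-T_{0,\chi^0}y$ satisfies
\begin{equation}\label{event}
\|r^0\|_*+[\epsilon]\le C\Lambda^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$. Let $X_j(r)$ be the supremum of $|\ip rv|$ over unit vectors $v\ge0$
which vanish to the left of $j$ and are nonincreasing from $j$ on. Cover
$[j,N]$ by consecutive intervals $U_0,U_1,\dots$ with $|U_k|=2^k$. There are at
most $C\log N$ of them. For such $v$ we have
$\sum_k2^k\max_{U_k}v^2\le3$, so (\ref{abel}) gives
$X_j(r)^2\le C\sum_k[r]_{U_k}^2$. The norm $\|r\|_*$ is the largest of the
$X_j(r)$ and their $N$ mirror images. This proves the first claim.

Since $r^0=\epsilon-(T_{0,\chi^0}y-T_{0,\chi^0}f)$, Theorem \ref{marshall}
gives $\EE X_j(r^0)^2\le C\Lambda$. The residual of a projection onto a convex
set is $1$-Lipschitz, so $X_j(r^0)$ is a $1$-Lipschitz function of $\epsilon$.
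Gaussian concentration and a union bound give the estimate for $\|r^0\|_*$. A
union bound over intervals gives the one for $[\epsilon]$.
\end{proof}

\begin{thm}\label{select}
There is a $\kappa$, depending only on $m$, such that the following hold on
the event (\ref{event}).

(a) $K(\hat\chi)\le K$.

(b) $\|\tilde f-T_{\gamma,\chi^0}y\|^2\le C(1+\gamma)^2(K+1)\Lambda$.

(c) $\hat\chi$ agrees with $\chi^0$ somewhere in every interval
$J\subset[1,N-m]$ such that $|J|\ge6m$, $\chi^0$ is constant on $J$, and
$|J|^{m-1/2}\sum_{J^\circ}|Df|>C((K+1)\Lambda)^{1/2}$.

Moreover, with $h_i$ the ideal halfwidths for $f$ and $\chi^0$,
\begin{equation}\label{oracle}
\frac1N\,\EE\|\tilde f-f\|^2\le C(1+\gamma)^2
\Bigl(\frac1N\sum_{i=1}^N\frac{\sigma^2}{h_i}
+\frac{(K+1)\sigma^2\log N}{N}\Bigr).
\end{equation}
\end{thm}

\begin{proof}
Let $\chi$ be any pattern. The set $A=\{j:\chi_j\ne\chi^0_j\}$ is a union of at
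most $n=K(\chi)+K+1$ intervals on which both patterns are constant. Let
$d=T_{0,\chi}y-T_{0,\chi^0}y$, and write $r^0=D^T\xi^0$. On $A$, $Dd$ has the
sign of $\chi$. Off $A$, (\ref{kkt0}) gives
$\xi^0_j(Dd)_j=\xi_j^0(DT_{0,\chi}y)_j\le0$. Lemma \ref{few} and (\ref{event})
yield $\ip{r^0}{d}\le C(n\Lambda)^{1/2}\|d\|$. Therefore, for all $\chi$ at
once,
\begin{equation}\label{wilks}
RSS(\chi)-RSS(\chi^0)=\|d\|^2-2\ip{r^0}{d}
\ge\tfrac12\|d\|^2-C_3(K(\chi)+K+1)\Lambda .
\end{equation}
Take $\kappa=2C_3$. For $l>K$, (\ref{wilks}) gives
$Q_K\le RSS(\chi^0)\le Q_l+\kappa l\Lambda$. Hence $\hat K\le K$, which proves
(a).

From now on let $\chi=\hat\chi$. By (\ref{rule}),
$RSS(\hat\chi)\le Q_K+\kappa K\Lambda\le RSS(\chi^0)+\kappa K\Lambda$. So
(\ref{wilks}) gives $\|d\|^2\le C(K+1)\Lambda$.

Let $d'=\tilde f-T_{\gamma,\chi^0}y$. Then $d'=D^T\zeta$, where $\zeta$ is the
multiplier of $T_{\gamma,\chi^0}y$ minus that of $\tilde f$. Off $A$ the two
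penalties agree, so $\zeta_j(Dd')_j\le0$ by monotonicity. On $A$, $Dd'$ has the
sign of $\hat\chi$. By Theorem \ref{barrier} and Lemma \ref{star},
$\|d'-d\|_*\le C\gamma\Lambda^{1/2}$. Lemma \ref{few} with $r'=d'-d$ and
$r''=d$ now gives
\[
\|d'\|^2\le C\bigl(\gamma(n\Lambda)^{1/2}+\|d\|\bigr)\|d'\| .
\]
Since $n\le2K+1$, this proves (b).

For (c), Theorem \ref{marshall} gives
\begin{equation}\label{mr}
[T_{0,\hat\chi}y-f]\le\|d\|+C[\epsilon]\le C((K+1)\Lambda)^{1/2}.
\end{equation}
If $\hat\chi=-\chi^0$ throughout $J$, then $D(T_{0,\hat\chi}y-f)$ has one sign
on $J$ and is at least $|Df|$ in modulus. By (\ref{bump}) and (\ref{mr}), the
inequality in (c) then fails.

On the event (\ref{event}), the contribution to (\ref{oracle}) is bounded by
(b) and Corollary \ref{ideal}. Off that event, we use (\ref{rule}) with $l=N$,
which gives $RSS(\hat\chi)\le\kappa N\Lambda$. By Theorem \ref{barrier},
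$\|\tilde f-f\|^2\le C(\|\epsilon\|^2+N\Lambda+N\gamma^2\sigma^2)$. The
expectation of this over a set of probability at most $N^{-2}$ is at most
$C(1+\gamma)^2\Lambda$.
\end{proof}

If $F^{(m)}$ is bounded and $\gamma$ is fixed, the right side of
(\ref{oracle}) is $O(N^{-2m/(2m+1)}+(K+1)\log N/N)$. So the optimal rate holds
without a logarithmic loss, even for an unknown $K$ as large as
$N^{1/(2m+1)}/\log N$. For a fixed function, the estimate has both the right
shape and the ideal halfwidth profile.

\begin{cor}\label{final}
Fix $\sigma$ and $F\in C^m[0,1]$, and let $F^{(m)}$ have exactly $K<\infty$
sign changes. Let $\gamma>0$.

(a) With probability tending to one, $D\tilde f$ has exactly $K$ sign changes.

(b) If $F\in C^{m+1}$, each change point at which $F^{(m+1)}\ne0$ is located
with error $O_P((\log N/N)^{1/(2m+3)})$.

(c) Let $F^{(m)}$ be nonzero and H\"older continuous at $t\in(0,1)$, and let
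$\gamma\to\infty$ with $\gamma=N^{o(1)}$. Then, for $i=\lfloor Nt\rfloor$,
\[
\tilde f_i=f_i+\sum_jG_h(i-j)\epsilon_j+o_P(\sigma h^{-1/2}),\qquad
h/N=\gamma^{2/(2m+1)}h_{MSE}(t).
\]
\end{cor}

\begin{proof}
The numbers $N^m(Df)_j$ are averages of $F^{(m)}$ against consecutive
B-splines. By total positivity \cite{Kar}, $f\in V_{\chi^0}$ for a pattern with
at most $K$ changes. We work on the event (\ref{event}). Any fixed closed
interval on which $F^{(m)}\ne0$ satisfies the condition of Theorem
\ref{select}(c) for large $N$. Choosing $K+1$ such intervals with alternating
signs gives $K(\hat\chi)\ge K$. Theorem \ref{select}(a) and (\ref{kktp}) then
prove (a). The $k$th estimated change point lies in the hull of the $k$th and
$(k+1)$st chosen intervals.

Next to a simple zero of $F^{(m)}$, an interval of relative length $w$
satisfies the same condition once $N^{1/2}w^{m+3/2}$ exceeds a large multiple
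of $(\log N)^{1/2}$. Choosing such intervals on both sides proves (b).

For (c), take $\eta$ so small that $F^{(m)}\ne0$ on $[t-3\eta,t+3\eta]$ and
$h\le N^{1-\eta}$ for large $N$. The pattern $\hat\chi$ has the correct sign
somewhere in each of $[t-3\eta,t-2\eta]$ and $[t+2\eta,t+3\eta]$. A wrong sign
in between would force $K+2$ changes, so the first part of (\ref{H}) holds. By
Theorem \ref{barrier}, Theorem \ref{marshall} and (\ref{mr}),
\[
[T_{\gamma,\hat\chi}f-f]\le C\gamma\sigma+C[\epsilon]+[T_{0,\hat\chi}y-f]
\le C\gamma\sigma+C((K+1)\Lambda)^{1/2}.
\]
This is at most $sN/h$ for large $N$. Theorem \ref{kernel} is uniform in
$\chi$, so it applies to $\hat\chi$. Its bias term is
$O(N^{-c}\gamma\sigma h^{-1/2})=o(\sigma h^{-1/2})$.
\end{proof}

For $m=2$ and $K=1$, the rate in (b) agrees with the one in \cite{Feng}.

\section{Discussion}

The exponent at which the halfwidth formula of \cite{R1} becomes ideal does
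give a well-posed estimate. The piecewise convex constraint is what makes this
possible, since $-|x|^p$ is convex on each half-line but not on the whole line.
The same constraint rules out extra change points. Selecting the pattern from
the data costs a logarithm for each change point, and this cost is added to the
ideal risk rather than multiplying it.

The number $\gamma$ trades the worst case against the smooth case. With
$\gamma$ fixed, Theorem \ref{local} gives the best possible order at every
function. When $\gamma$ grows slowly, that bound loses the factor $\gamma^2$,
but the error in Corollary \ref{final}(c) is asymptotically normal and is
$o_P(N^{-m/(2m+1)})$. At such points, monotone and convex least squares have
errors of exact order $N^{-1/3}$ and $N^{-2/5}$; see \cite{GJW} and its
references.

Our results assume equally spaced points, quadratic loss, Gaussian errors of
known variance, and a constraint on the same difference that is penalized. The
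finite sample pointwise bound is for prescribed change points, and Theorem
\ref{select} transfers it to $\tilde f$ in mean square. Theorem \ref{kernel}
does not cover bounded $s/\sigma$, where we expect a nonlinear limit for
$p\ne2$. We have not optimized $\kappa$ or the other constants, and we do not
give a fast algorithm for the minimization over patterns in (\ref{rule}).

\begin{thebibliography}{99}
\bibitem{BT} A.~Ben-Tal and M.~Teboulle, A geometric property of the least
squares solution of linear equations, {\em Linear Algebra Appl.} 139 (1990),
165--170.
\bibitem{Boe} W.~Boehm, Inserting new knots into B-spline curves,
{\em Computer-Aided Design} 12 (1980), 199--201.
\bibitem{dB} C.~de Boor, Splines as linear combinations of B-splines: a survey,
in {\em Approximation Theory II}, Academic Press, 1976, 1--47.
\bibitem{CL} T.~T.~Cai and M.~G.~Low, A framework for estimation of convex
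functions, {\em Statist. Sinica} 25 (2015), 423--456.
\bibitem{CLX} T.~T.~Cai, M.~G.~Low and Y.~Xia, Adaptive confidence intervals
for regression functions under shape constraints, {\em Ann. Statist.} 41
(2013), 722--750.
\bibitem{CW} Y.~Chen and J.~A.~Wellner, On convex least squares estimation when
the truth is linear, {\em Electron. J. Stat.} 10 (2016), 171--209.
\bibitem{CT} J.~M.~Combes and L.~Thomas, Asymptotic behaviour of eigenfunctions
for multiparticle Schr\"odinger operators, {\em Comm. Math. Phys.} 34 (1973),
251--270.
\bibitem{DKM} P.~L.~Davies, A.~Kovac and M.~Meise, Nonparametric regression,
confidence regions and regularization, {\em Ann. Statist.} 37 (2009),
2597--2625.
\bibitem{Dem} S.~Demko, Inverses of band matrices and local convergence of
spline projections, {\em SIAM J. Numer. Anal.} 14 (1977), 616--619.
\bibitem{DRW} L.~D\"umbgen, K.~Rufibach and J.~A.~Wellner, Marshall's lemma for
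convex density estimation, {\em IMS Lecture Notes Monogr. Ser.} 55 (2007),
101--107.
\bibitem{Feng} O.~Y.~Feng, Y.~Chen, Q.~Han, R.~J.~Carroll and R.~J.~Samworth,
Nonparametric, tuning-free estimation of S-shaped functions,
{\em J. R. Stat. Soc. B} 84 (2022), 1324--1352.
\bibitem{GJW} P.~Groeneboom, G.~Jongbloed and J.~A.~Wellner, Estimation of a
convex function: characterizations and asymptotic theory, {\em Ann. Statist.}
29 (2001), 1653--1698.
\bibitem{Kar} S.~Karlin, {\em Total Positivity}, Stanford University Press,
1968.
\bibitem{LS} T.~M.~Lebair and J.~Shen, Uniform Lipschitz property of
nonnegative derivative constrained B-splines and applications to shape
constrained estimation, arXiv:1510.05314.
\bibitem{LMS} O.~V.~Lepski, E.~Mammen and V.~G.~Spokoiny, Optimal spatial
adaptation to inhomogeneous smoothness, {\em Ann. Statist.} 25 (1997),
929--947.
\bibitem{Mam} E.~Mammen, Nonparametric regression under qualitative smoothness
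assumptions, {\em Ann. Statist.} 19 (1991), 741--759.
\bibitem{R1} K.~S.~Riedel, Piecewise convex function estimation:
representations, duality and model selection, arXiv:1803.03901.
\bibitem{R2} K.~S.~Riedel, Piecewise convex function estimation: pilot
estimators, arXiv:1803.03899.
\bibitem{Sha} A.~Yu.~Shadrin, The $L_\infty$-norm of the $L_2$-spline projector
is bounded independently of the knot sequence: a proof of de Boor's conjecture,
{\em Acta Math.} 187 (2001), 59--137.
\bibitem{Sil} B.~W.~Silverman, Spline smoothing: the equivalent variable kernel
method, {\em Ann. Statist.} 12 (1984), 898--916.
\bibitem{WDS} X.~Wang, P.~Du and J.~Shen, Smoothing splines with varying
smoothing parameter, {\em Biometrika} 100 (2013), 955--970.
\bibitem{Wid} K.-O.~Widman, H\"older continuity of solutions of elliptic
systems, {\em Manuscripta Math.} 5 (1971), 299--308.
\bibitem{Zh} C.-H.~Zhang, Risk bounds in isotonic regression,
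{\em Ann. Statist.} 30 (2002), 528--555.
\end{thebibliography}

\end{document}
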